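# One Linear Attention Layer with Chain of Thought Generalizes to Every Covariance, at a Sharp Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang and Lee proved that a one-layer linear transformer trained with chain of thought (CoT) recovers the weights of a linear regression out of distribution, provided the test covariance has its spectrum in a window fixed by training. We determine how far this guarantee can be extended. First, the window can be removed. We construct a single one-layer, one-head linear transformer of width $3d+O(1)$ whose CoT converges to the true weights on every full-rank prompt. Its expected loss tends to zero for every nondegenerate Gaussian or sub-exponential input distribution. Second, this has a price: on inputs of scale $s$, the error must become very large before it decays. For regular $\Omega$, the peak squared error can be kept to $O(e^{\Omega(s)})$ if and only if $\int_1^\infty\Omega(s)s^{-2}ds=\infty$. The lower bound holds for every depth, width and number of heads, so one layer is optimal. The same integral decides which input tails allow vanishing loss. For a standard log-normal input scale, no linear transformer removes even 2% of the trivial loss, whatever the length of its CoT.

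## 1 Introduction

Chain of thought lets a fixed network spend more computation on a harder input. One hopes that a model which has learned an algorithm can handle inputs far from its training distribution by thinking for longer.

Huang, Wang and Lee [9] proved a result of this kind for in-context weight prediction. Their trained one-layer linear transformer performs one step of gradient descent (GD), with learning rate $\eta$, per generated token. Their Theorem 4.2 shows that it generalizes to inputs $x_i\sim\mathcal N(0,\Sigma)$ whenever
$$\delta/\eta\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le(2-\delta)/\eta. \tag{1}$$
Above $2/\eta$, GD diverges and further thinking is harmful. A smaller $\eta$ only moves the window. The usual remedy is to divide by the scale of the data, but linear attention cannot divide.

We ask whether some restriction like (1) is forced by the architecture. The answer is no, but the error must overshoot by an amount that we characterize exactly. Our contributions are the following.

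- **A conservation law.** Let $L(\sigma)$ be the loss of any linear transformer on inputs multiplied by $\sigma$. Then $\int_0^\infty\log\big(L(\sigma)/L(0)\big)\sigma^{-2}d\sigma\ge0$ (Theorem 3.1). A smoothed form of this law forces nearly exponential overshoot (Corollary 3.1). It also gives a loss floor for heavy-tailed scales that neither depth nor CoT can lower (Corollary 3.2).
- **A model with no window.** One attention head can generate its own step-size schedule and use it in a momentum method (Theorem 3.2). With rational weights and $n\ge d$ examples, it converges on every full-rank prompt, and in expectation for all sub-exponential inputs (Theorem 4.2).
- **Matching bounds.** The construction attains every regular overshoot bound that the lower bound leaves open (Theorem 4.1). With overshoot $e^{s^\beta}$, $1<\beta<2$, its error after $k$ tokens decays as $\exp(-ck^{1-1/\beta})$. This exponent is optimal among one-layer models whose attention between non-example tokens does not depend on the data (Theorem 4.3).

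**Outline.** Section 2 defines the task and the models. Section 3 gives the lower bounds and the basic construction. Section 4 contains the main characterization and its consequences. Deferred proofs are in Appendices B–D.

### 1.1 Related works

**Out-of-distribution generalization of linear transformers.** Zhang, Frei and Bartlett [19] showed that a trained linear attention layer fails under covariate shift. For weight prediction with CoT, Javanmard, Mirzasoleiman and Mirrokni [10] allow general training covariances. They show that longer reasoning hurts when test directions are underrepresented in training. Takanami and Pehlevan [17] give an asymptotic theory of this task, and Xue et al. [18] study how reasoning length during training affects generalization.

The closest lower bounds are those of Gatmiry et al. [7]. They bound the depth needed to cover a given bounded range of covariances, and show that deep models can be fragile under small shifts. To our knowledge, earlier guarantees for unnormalized linear attention all assume a bound on the test spectrum that depends on the weights.

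**Algorithms in attention.** Cai and Cao [4] show that one linear attention layer with CoT learns the heavy-ball method [12] on isotropic data. They use one-hot positional encodings, which fix the number of steps in advance. Our model runs indefinitely, so it has to produce its own schedule. We use two known viewpoints: linear attention as a writable memory [14], and a transformer as a programmable machine [8].

**Classical analysis.** The analytic tools behind our lower bounds are not new. The integral $\int\Omega(s)s^{-2}ds$ governs Bernstein's weighted approximation problem [11] and Krein's condition for the moment problem [1]. Theorem 3.1 is an analogue of Bode's sensitivity integral [2]. Bun and Steinke [3] used related obstructions against polynomial regression for halfspaces. On the algorithmic side, we use the step-size conditions of Robbins and Monro [13], and heavy-ball methods with decreasing steps are studied in [6]. Our contribution is to show that the classical threshold is the exact limit of out-of-distribution generalization with CoT, and that one fixed attention head reaches it.

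## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\log_+=\max(\log,0)$. The relation $a_j\asymp b_j$ means that $a_j/b_j$ is bounded above and below by positive constants. The constants $c,C>0$ never depend on $n$, $d$, $k$ or the prompt.

### 2.1 In-Context Weight Prediction

A prompt consists of inputs $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, with $n\ge d$, and labels $y_i=x_i^\top w^*$. Put
$$S=\tfrac1nXX^\top,\qquad s(X)=\|S\|^{1/2},\qquad \nabla(w)=\tfrac1n\sum_i(x_i^\top w-y_i)x_i=S(w-w^*).$$
We call $s(X)$ the *scale* of the prompt. The prompt has *full rank* if $S$ is invertible. Given a law for $X$, the loss of a predictor $\hat w$ is $\frac12\mathbb E\|\hat w-w^*\|^2$, where $w^*\sim\mathcal N(0,I_d)$ is independent of $X$. The trivial predictor $\hat w=0$ has loss $d/2$.

### 2.2 Linear Self-attention with Chain of Thought

As in [9], the example tokens are $(x_i,y_i,0_d,0)$ and generation starts from $z_0=(0_d,0,0_d,1)$. The layer with weights $(V,W)$ appends
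$$z_{t+1}=z_t+\frac1n\sum_{z'}(z'^\top Wz_t)\,Vz', \tag{2}$$
where $z'$ runs over all tokens present, including $z_t$. The prediction $\hat w_k$ is the third block of $z_k$.

The reduced model analyzed in [9] is $\hat w_{t+1}=\hat w_t+\widetilde VS(\widetilde W\hat w_t-w^*)$. It has a window for every choice of weights. Indeed, convergence to every $w^*$ requires that $\widetilde V$ be invertible and that the increments $-(I+\widetilde VS\widetilde W)^t\widetilde VSw^*$ tend to zero. Hence $I+\widetilde VS\widetilde W$ has spectral radius below 1, which fails once $S$ is multiplied by a large number.

We therefore allow *scratch coordinates*. They are zero in the example tokens, take fixed values in $z_0$, and are not scored. We also allow fixed *instruction tokens*, supported on the scratch coordinates and independent of the data.

**Definition 2.1 (Compact model).** A *compact model* is a layer (2) of width $3d+O(1)$, with $O(1)$ instruction tokens, whose generated tokens all have the form $(0_d,0,\hat w_t,1,\text{scratch})$. The $O(1)$ terms do not depend on $n$ or $d$.

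A compact model has one head. It has no MLP, normalization or positional encoding.

### 2.3 Polynomial Predictors and Overshoot

Our lower bounds apply to every *polynomial predictor*, meaning any $\hat w$ that is a polynomial in $(X,y)$. This includes the output after any fixed number of CoT steps of any linear transformer, with any depth, width, heads, masks, instruction tokens and positional encodings.

Fix a random base design $X_0$ that has all moments and the same law as $-X_0$, for example a Gaussian one. The *profile* $L(\sigma)$ of a predictor is its loss on the inputs $\sigma X_0$. It is a nonnegative even polynomial. At $\sigma=0$ the prediction is independent of $w^*$, so $L(0)\ge d/2$.

**Definition 2.2 (Universality).** A sequence of predictors $(\hat w_k)$ is *universal* if $\hat w_k\to w^*$ on every full-rank prompt. It has *overshoot* $O(e^\Omega)$ if there is a finite $B$ such that, on all these prompts,
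$$\sup_k\|\hat w_k-w^*\|^2\le B\,e^{\Omega(s(X))}\|w^*\|^2 .$$

## 3 Limits and Expressiveness of Chain of Thought

### 3.1 Linear Transformers Cannot Converge without Overshooting

The first theorem says that a gain at some scales is paid for at others.

**Theorem 3.1 (Conservation law).** *The profile of every polynomial predictor satisfies*
$$\int_0^\infty\log\frac{L(\sigma)}{L(0)}\,\frac{d\sigma}{\sigma^2}\ \ge\ 0, \tag{3}$$
*with equality if all zeros of $L$ are real. Moreover, there is a fixed probability density $K$ on $(0,\infty)$, with $0<K(\sigma)\le C/(1+\sigma^2)$, such that every nonnegative even polynomial $L$ satisfies*
$$\int_0^\infty K(\sigma)\log L(\sigma)\,d\sigma\ \ge\ \log L(0). \tag{4}$$

The proof is in Appendix B.1. When $S=\sigma^2I$, the GD construction of [9] has $L(\sigma)=\frac d2(1-\eta\sigma^2)^{2k}$, so it meets (3) with equality.

**Corollary 3.1 (Overshoot is necessary).** *Let $L_k$ be the profiles of any sequence of polynomial predictors. If $L_k(\sigma)\to0$ on a set of positive measure, then $M=\sup_kL_k$ satisfies*
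$$\int_0^\infty\frac{\log_+M(\sigma)}{1+\sigma^2}\,d\sigma=\infty .$$
*In particular, no bound $M(\sigma)\le B\exp\big(\sigma/\log^p(e+\sigma)\big)$ with $p>1$ holds for all $\sigma$.*

*Proof.* Otherwise $\log_+M$ is a $K$-integrable upper bound for all the functions $\log L_k$. Fatou's lemma then gives $\int K\log L_k\to-\infty$. This contradicts (4), since $L_k(0)\ge d/2$. ∎

If the scale is itself random, the overshoot enters the expected loss.

**Corollary 3.2 (Loss floor).** *Let $X=\sigma X_0$, where $\sigma>0$ is independent of $X_0$ and has density $\rho$. Every polynomial predictor has loss at least*
$$\frac d2\exp\big(-\mathrm{KL}(K\,\|\,\rho)\big).$$
*If $\log\sigma\sim\mathcal N(0,\tau^2)$, the loss is at least $\frac d2\prod_{j\ge1}(1-e^{-4\tau^2j})$.*

The proof is in Appendix B.2. For comparison, take $\tau=1$ and a standard Gaussian $X_0$. One optimally tuned GD step has loss $\frac d2\big(1-e^{-4}\frac n{n+d+1}\big)$, which is about $0.9817\cdot\frac d2$ when $n\gg d$. The floor exceeds $0.9813\cdot\frac d2$. So on this mixture of isotropic Gaussians, the separation of [9] between models with and without CoT essentially disappears.

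### 3.2 One-layer Transformer with CoT Can Generate Its Own Step Sizes

Call a sequence $(\alpha_j,\gamma_j)_{j\ge0}$ *polynomially generated* if its entries are fixed polynomial functions of an orbit $c_{j+1}=F(c_j)$ of a polynomial map $F:\mathbb R^r\to\mathbb R^r$.

**Theorem 3.2 (Construction).** *For every polynomially generated sequence there is an integer $T$ with the following property. For all $n$ and $d$, some compact model outputs $\hat w_k=w_{\lfloor k/T\rfloor}$ on every prompt, where $w_0=m_0=0$ and*
$$m_{j+1}=m_j+\alpha_j\nabla(w_j),\qquad w_{j+1}=w_j-\gamma_jm_{j+1}. \tag{5}$$
*If $c_0$ and the polynomials are rational, so are the weights and the fixed tokens.*

The difficulty is that $V$ adds the gradient to the token with the same coefficient at every step. We therefore send the gradient to a scratch block $g$, where the residual connection accumulates it.

While the weight estimate is unchanged, $g$ is an affine function of time. Two consecutive tokens with keys $(-\alpha,\alpha)$ then write $\alpha\nabla(w)$ into the attention memory. Three consecutive tokens with keys $(1,-2,1)$ write no vector at all, which frees the same head to multiply scalars and compute the schedule. The full proof is in Appendix B.3.

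## 4 Universal Generalization over Chain of Thought

### 4.1 Main Results

We measure overshoot and tails with the same function $\Omega$.

**Assumption 4.1 (Regularity).** The function $\Omega:(0,\infty)\to(0,\infty)$ is such that $\Omega(s)/s^a$ is nondecreasing and $\Omega(s)/s^b$ is nonincreasing, for some $0<a\le b<2$.

Examples are $s^\beta$ with $0<\beta<2$, and $s/\log^p(e^{2p}+s)$ with $p>0$. Let $\mathcal D_\Omega$ be the set of laws of $X$ that have full rank almost surely and satisfy $\mathbb E\,e^{\Omega(s(X))}<\infty$.

**Theorem 4.1 (Exact threshold).** *Under Assumption 4.1, the following are equivalent for every $n\ge d\ge1$.*

- *(a) $\int_1^\infty\Omega(s)s^{-2}ds=\infty$.*
- *(b) Some compact model is universal with overshoot $O(e^\Omega)$.*
- *(c) Some sequence of polynomial predictors is universal with overshoot $O(e^\Omega)$.*
- *(d) A single compact model has loss tending to zero under every law in $\mathcal D_\Omega$.*
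- *(e) Under each law in $\mathcal D_\Omega$ with i.i.d. examples, the infimum of the loss over all polynomial predictors is zero.*

Thus overshoot $\exp(s/\log s)$ is achievable with one layer, while $\exp(s/\log^{1.01}s)$ is impossible at any depth. Statement (e) permits a different network for each distribution and each accuracy. Even this freedom does not move the threshold.

### 4.2 Proof Ideas

Necessity of (a) follows from (4). For sufficiency, we choose the coefficients in (5) so that the iteration discretizes the damped oscillator $\ddot w+\dot w+\nabla(w)=0$ with time steps $h_j$:
$$\alpha_j=h_j\prod_{i<j}(1+h_i),\qquad\gamma_j=h_j\prod_{i<j}(1-h_i). \tag{6}$$
No division occurs here, so (6) is polynomially generated whenever $(h_j)$ is.

**Lemma 4.1.** *Suppose $h_j>0$ and $\sum_jh_j^2\le\frac12$. On every full-rank prompt, the iteration (5)–(6) satisfies*
$$\|w_j-w^*\|^2\le41\,\|w^*\|^2\prod_{i<j}\big(1+3s(X)^2h_i^2\big)^2\cdot\exp\Big(-\frac{\min\{1,\lambda_{\min}(S)\}}3\sum_{i<j}h_i\Big).$$

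The two factors correspond to two stages on a prompt of scale $s$.

**Stage 1: Overshoot.** While $h_j\gg1/s$, the steps are too large and the error can grow. If $h_j\asymp1/\Omega^{-1}(j+1)$, this stage lasts about $\Omega(s)$ rounds and the product is $e^{O(\Omega(s))}$. The iteration is linear in the error, so it can recover from any overshoot.

**Stage 2: Convergence.** Afterwards the product stays bounded, and the error tends to zero provided $\sum_jh_j=\infty$. For our schedule this is exactly condition (a).

Momentum is what makes the bounds meet. GD with steps $h_j$ would remain unstable until $h_j\approx1/s^2$, rather than $1/s$. The details are in Appendix C.

### 4.3 Out-of-distribution Generalization without a Window

For a general $\Omega$, the schedule is stored in one real constant. In the cases of most interest, rational weights suffice.

**Theorem 4.2.** *Let $n\ge d$.*

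*(i) There is a universal compact model with rational weights whose loss tends to zero whenever $X$ has full rank almost surely and $\max_i\mathbb E\,e^{t\|x_i\|}<\infty$ for some $t>0$. This includes i.i.d. inputs from $\mathcal N(0,\Sigma)$ for every $\Sigma\succ0$.*

*(ii) For each rational $\beta\in(1,2)$ there is a compact model with rational weights such that, on every full-rank prompt,*
$$\|\hat w_k-w^*\|^2\le C\exp\Big(s(X)^\beta-c\min\{1,\lambda_{\min}(S)\}\,k^{1-1/\beta}\Big)\|w^*\|^2. \tag{7}$$
*Its loss on i.i.d. inputs from $\mathcal N(0,\Sigma)$ tends to zero for every $\Sigma\succ0$. If $n\ge\max\{2d,\lambda_{\max}(\Sigma)^{\beta/2}\}$, this loss is at most*
$$Cd\,e^{C\lambda_{\max}(\Sigma)^{\beta/2}}\Big(e^{-c\min\{1,\lambda_{\min}(\Sigma)\}k^{1-1/\beta}}+e^{-cn}\Big). \tag{8}$$
*The constants depend only on $\beta$.*

Suppose the spectrum of $\Sigma$ lies in any fixed compact subinterval of $(0,\infty)$, unknown to the model. By (8), $2d$ examples and $O(\log^{\beta/(\beta-1)}d)$ tokens give loss $1/\mathrm{poly}(d)$. The exponent of the logarithm can be made arbitrarily close to 2.

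The conclusion differs from that for GD even in distribution. For fixed $n$ and $d$, the expected loss of constant-step GD diverges as $k\to\infty$, because $\|S\|>2/\eta$ has positive probability.

### 4.4 Optimality of the Rate

The decay in (7) is slower than geometric. The conservation law explains why.

**Theorem 4.3.** *Let $1<\beta<2$, $B\ge1$ and $D\ge4$. If a profile $L$ has degree at most $D$ and $L(\sigma)\le Bd\,e^{\sigma^\beta}$ for all $\sigma\ge0$, then*
$$\max_{1\le\sigma\le2}L(\sigma)\ge d\,(2B)^{-C}\exp\big(-CD^{1-1/\beta}\big),$$
*where $C$ depends only on $\beta$. One may take $D=4k$ for the $k$-th output of any one-layer model whose attention scores between non-example tokens do not depend on the data.*

This class contains the trained models of [9] and [4], as well as ours. On prompts with $S=\sigma^2I$, the bound (7) matches Theorem 4.3 up to the constants.

## 5 Conclusion

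A one-layer linear transformer with CoT needs no bound on the test covariance. What limits it is the growth of its intermediate errors, and one integral test gives this limit for all linear transformers at once.

Three questions remain. Can gradient-based training find a universal model? Is there one at the original width $2d+2$, without instruction tokens? Can a fixed model with data-dependent attention between generated tokens beat the rate in (7) at the same overshoot?

## A Discussion and limitation

**Expressiveness and training.** Our positive results are constructions, and we prove nothing about learning them. They use the layer of [9] unchanged, but add $d+O(1)$ scratch coordinates and $O(1)$ fixed tokens. The loss scores only the original $2d+2$ coordinates.

**Precision.** We assume exact real arithmetic, as [9] does. The construction relies on exact cancellations. Our overshoot bounds concern the prediction, and the scratch coordinates need not stay bounded.

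**Scope of the lower bounds.** The lower bounds use that the model is a polynomial, so they do not cover softmax or normalization. Dividing the examples by $(\operatorname{tr}S/d)^{1/2}$ removes the random scale in Corollary 3.2. That corollary therefore shows that depth and CoT cannot replace normalization in expected loss. On the same distribution, our universal model still converges almost surely.

## B Proofs of theorems in Section 3

### B.1 Proof of Theorem 3.1

We may assume $L(0)>0$. For nonreal $z$, let $P_z(t)=|\operatorname{Im}z|/(\pi|z-t|^2)$ be the Poisson kernel, a probability density on $\mathbb R$. For $\zeta\in\mathbb C$, Poisson's formula gives
$$\int_{\mathbb R}P_z(t)\log|t-\zeta|\,dt=\log\max\{|z-\zeta|,|z-\bar\zeta|\}.$$
Summing over the zeros of $L$ yields
$$\log|L(z)|\le\int_{\mathbb R}P_z(t)\log L(t)\,dt, \tag{9}$$
with equality if all the zeros are real.

Take $z=iy$ with $y>0$, subtract $\log L(0)$, and multiply by $\pi/y$:
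$$\frac\pi y\log\frac{|L(iy)|}{L(0)}\le\int_{\mathbb R}\frac{\log(L(t)/L(0))}{t^2+y^2}\,dt .$$
Since $L$ is even, the left side is $O(y)$ and $|\log(L(t)/L(0))|/t^2$ is integrable. Letting $y\to0$ proves (3) and its equality case.

For (4), note that $\log|L|$ is subharmonic, so $\log L(0)$ is at most its average over the unit disk. Averaging (9) gives
$$\log L(0)\le\int_{\mathbb R}K_0\log L,\qquad K_0(t)=\frac1\pi\int_{|z|<1}P_z(t)\,dA(z).$$
The function $K_0$ is a positive even probability density. Integrating first over $\operatorname{Re}z$ shows that $K_0\le2/\pi$. For $|t|\ge2$ we also have $K_0(t)\le1/(\pi(|t|-1)^2)$. Take $K=2K_0$ on $(0,\infty)$. ∎

### B.2 Proof of Corollary 3.2

We may assume $\mathrm{KL}(K\|\rho)<\infty$. By Jensen's inequality and (4), every nonnegative even polynomial $L$ satisfies
$$\log\int L\rho\ \ge\ \int K\log\frac{L\rho}K\ \ge\ \log L(0)-\mathrm{KL}(K\|\rho). \tag{10}$$
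This proves the first claim.

The second rests on a classical computation for the Stieltjes–Wigert weight [16], which we repeat. Put $q=e^{-4\tau^2}$. Since $\mathbb E\sigma^{2j}=e^{2\tau^2j^2}$, the monomials $1,\sigma^2,\dots,\sigma^{2D}$, normalized in $L^2(\rho)$, have the Toeplitz Gram matrix $(q^{(i-j)^2/2})_{0\le i,j\le D}$. By Vandermonde's formula its determinant is
$$\Delta_D=q^{\sum_jj^2}\det(q^{-ij})=\prod_{0\le i<j\le D}(1-q^{j-i}).$$
The squared distance from $1$ to the span of the other monomials is therefore $\Delta_D/\Delta_{D-1}=\prod_{j=1}^D(1-q^j)$. Hence every even polynomial $p$ satisfies
$$\mathbb E\,p(\sigma)^2\ge p(0)^2\prod_{j\ge1}(1-q^j). \tag{11}$$

For fixed $(X_0,w^*)$, the error $\hat w-w^*$ is a vector polynomial $p(\sigma)$. Let $p_e$ be its even part. Since $L$ is even, convexity gives $L(\sigma)\ge\frac12\mathbb E\|p_e(\sigma)\|^2$, with equality at $\sigma=0$. Apply (11) to each coordinate of $p_e$ and use $L(0)\ge d/2$. ∎

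### B.3 Proof of Theorem 3.2

**The weights.** Write a token as $z=(x,y,w,o,g,u,p)$. The first four blocks are those of Section 2.2, and the scratch blocks are $g\in\mathbb R^d$ and $u,p\in\mathbb R^N$. There are $N$ instruction tokens. The $i$-th has $p=e_i$ and all other blocks zero. The start token has $g=0$, $p=0$ and $u=u_0$.

Given matrices $\Lambda,\Theta\in\mathbb R^{N\times N}$ and linear forms $\kappa,q,\tilde\kappa,\tilde q$ on $\mathbb R^N$, define $W$ and $V$ by
$$z'^\top Wz=x'^\top w-y'o+n\big(p'^\top u+\kappa(u')q(u)+\tilde\kappa(u')\tilde q(u)\big),$$
$$Vz'=\big(0,\ 0,\ -g',\ 0,\ x',\ (\Lambda-I)p'+\Theta u',\ 0\big).$$
Every generated token then has $x=0$, $y=0$, $o=1$ and $p=0$.

In (2), the example tokens add $\nabla(\hat w_t)$ to $g$, and the instruction tokens add $(\Lambda-I)u_t$ to $u$. Write $\kappa_t=\kappa(u_t)$, and likewise for the other forms. With $a_{it}=\kappa_iq_t+\tilde\kappa_i\tilde q_t$, the recursion (2) becomes
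$$g_{t+1}=g_t+\nabla(\hat w_t),\qquad\hat w_{t+1}=\hat w_t-\sum_{i\le t}a_{it}g_i,\qquad u_{t+1}=\Lambda u_t+\sum_{i\le t}a_{it}\Theta u_i. \tag{12}$$

**Phases.** Split $u$ into $T$ blocks, each a copy of one finite list of scalar registers. One register always holds the constant 1. We maintain that $u_t$ vanishes outside block $t\bmod T$, and $\Lambda$ maps each block to the next one cyclically. We may therefore specify $\Lambda$, $\Theta$ and the four forms separately in each phase. Unless stated otherwise, $\Lambda$ copies the registers, and $\Theta$ and the forms are zero.

We implement three operations. Whenever an operation is about to start at time $t$, the following invariant holds, with $m$ the current momentum vector:
$$\sum_{i<t}\kappa_ig_i=0,\qquad\sum_{i<t}\kappa_i\Theta u_i=0,\qquad\sum_{i<t}\tilde\kappa_i\Theta u_i=0,\qquad\sum_{i<t}\tilde\kappa_ig_i=m. \tag{13}$$
It holds at $t=0$ with $m=0$.

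*Linear update of the registers (one step).* Use $\Lambda$. Neither $\hat w$ nor the sums in (13) change.

*Multiplication $r_3\leftarrow r_1r_2$ into a separate register (six steps).* Set
$$(\kappa_t,\dots,\kappa_{t+5})=(1,-2,1,1,-2,1),\qquad q_{t+2}=r_2,\qquad\Theta u_{t+2}=r_1e,\qquad\Theta u_{t+5}=-r_1e.$$
Here $e$ is the basis vector of register $r_3$ in the block of time $t+3$. At time $t+2$, let $\Lambda$ clear $r_3$.

The queries vanish at times $t$ and $t+1$, so $\hat w_t=\hat w_{t+1}=\hat w_{t+2}$. Hence $g_t-2g_{t+1}+g_{t+2}=0$. By (12) and (13), the query at time $t+2$ leaves $\hat w$ unchanged and adds $r_1r_2e$ to $u$. Likewise $g_{t+3}-2g_{t+4}+g_{t+5}=0$. The two values $\pm r_1e$ cancel, so (13) is restored.

*Momentum step with registers $\alpha,\gamma$ (two steps).* Set $(\tilde\kappa_t,\tilde\kappa_{t+1})=(-\alpha,\alpha)$ and $\tilde q_{t+1}=\gamma$. The last sum in (13) becomes
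$$m^+=m+\alpha(g_{t+1}-g_t)=m+\alpha\nabla(\hat w_t),$$
and the other three stay zero. By (12), the registers are unchanged, $\hat w_{t+1}=\hat w_t$, and $\hat w_{t+2}=\hat w_t-\gamma m^+$.

**The program.** Put $c_0$ and the constant 1 in $u_0$. One round computes $\alpha_j$, $\gamma_j$ and $F(c_j)$ by a fixed sequence of linear updates and multiplications. It then overwrites $c_j$ with $F(c_j)$ and ends with a momentum step.

Let $T$ be the length of a round. Then $\hat w_k=w_{\lfloor k/T\rfloor}$. Both $T$ and $N$ depend only on the polynomials, and the width is $3d+2+2N$. The rationality claim is clear from the formulas. ∎

## C Proof of Theorem 4.1

### C.1 Proof of Lemma 4.1

The iteration decouples along the eigenvectors of $S$. Fix one, with eigenvalue $\lambda>0$, and put $\mu=\min\{1,\lambda\}$. Let $e_j$ and $v_j$ be the components along it of $w_j-w^*$ and of $\prod_{i<j}(1-h_i)\,m_j$.

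Put $\ell_j=\lambda\prod_{i<j}(1-h_i^2)$. This sequence decreases, and it lies in $[\lambda/2,\lambda]$ because $\sum_ih_i^2\le\frac12$. Dropping the index $j$, one round of (5)–(6) reads
$$e^+=e-h(v+h\ell e),\qquad v^+=(1-h)(v+h\ell e).$$
With $\xi=(e,v)$, this is
$$\xi^+=\xi+h\phi-h^2\psi,\qquad\phi=(-v,\ \ell e-v),\qquad\psi=(\ell e,\ \ell e).$$

We use the Euclidean norm $|\xi|_\ell^2=\ell e^2+\frac12v^2+\frac12(e-v)^2$. It satisfies
$$\ell e^2+\tfrac12v^2\le|\xi|_\ell^2\le(\ell+1)e^2+\tfrac32v^2 .$$
Since $\ell/(\ell+1)\ge\mu/3$, direct computation gives
$$2\langle\xi,\phi\rangle_\ell=-\ell e^2-v^2\le-\tfrac\mu3|\xi|_\ell^2,$$
$$|\phi|_\ell^2\le(\ell+1)v^2+\tfrac32\ell^2e^2\le2(1+\lambda)|\xi|_\ell^2,$$
$$|\psi|_\ell^2=\ell^2(\ell+\tfrac12)e^2\le(1+\lambda)^2|\xi|_\ell^2 .$$
Using $\sqrt{1+x}\le1+x/2$ and the triangle inequality,
$$|\xi^+|_\ell\le\big(1-\tfrac{\mu h}6+2(1+\lambda)h^2\big)|\xi|_\ell\le\exp\big(-\tfrac{\mu h}6\big)(1+3h^2)(1+3\lambda h^2)\,|\xi|_\ell .$$

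The norm decreases when $\ell$ decreases, so these bounds can be multiplied over the rounds. At the start, $|\xi_0|_{\ell_0}^2=(\lambda+\frac12)e_0^2$. At the end,
$$|\xi_j|_{\ell_j}^2\ge(\ell_j+\tfrac14)e_j^2\ge\tfrac12(\lambda+\tfrac12)e_j^2.$$
Finally, $2\prod_i(1+3h_i^2)^2\le2\exp(3)<41$. Summing over the eigenvectors proves the lemma. ∎

### C.2 Generating an arbitrary schedule

The next lemma stores a sequence in the digits of one real number, an idea from analog computation [15].

**Lemma C.1.** *Let $s_j>0$ satisfy $s_{j+1}/s_j\to1$. There is $\chi_0\in[-1,1]$ such that the recursion*
$$\chi_{j+1}=8\chi_j^4-8\chi_j^2+1,\qquad h_{j+1}=h_j(1+\chi_j/2)$$
*satisfies $h_j/h_0\asymp1/s_j$.*

*Proof.* For digits $b_i\in\{0,2\}$, let $\omega=\sum_{i\ge0}b_i4^{-i-1}$ and $\chi_j=\cos(2\pi4^j\omega)$. This sequence obeys the first recursion. The fractional part of $4^j\omega$ lies in $b_j/4+[0,\frac16]$. Hence $\chi_j\ge\frac12$ if $b_j=0$, and $\chi_j\le-\frac12$ if $b_j=2$.

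Put $H_j(\omega)=\sum_{i<j}\log(1+\chi_i/2)=\log(h_j/h_0)$, and let $\omega_j$ be $\omega$ truncated to its first $j$ digits. The function $\log(1+\chi/2)$ is 1-Lipschitz on $[-1,1]$, so
$$|H_j(\omega)-H_j(\omega_j)|\le2\pi\sum_{i<j}4^{i-j}<3 .$$
Choose the digits inductively: $b_j=0$ if $H_j(\omega_j)+\log s_j\le0$, and $b_j=2$ otherwise.

Let $E_j=H_j(\omega)+\log s_j$. Its increments are bounded. If $E_j>3$, the next increment is at most $\log\frac34+o(1)$. If $E_j<-3$, it is at least $\log\frac54-o(1)$. So $E_j$ is bounded. ∎

### C.3 Proof of the equivalences

**(a) implies (b).** By Assumption 4.1, $\Omega$ is a continuous increasing bijection of $(0,\infty)$. Put $s_j=\Omega^{-1}(j+1)$ for $j\ge0$. The assumption gives
$$s_j\ge s_0(j+1)^{1/b},\qquad1\le\frac{s_{j+1}}{s_j}\le\Big(\frac{j+2}{j+1}\Big)^{1/a}.$$
So $\sum_js_j^{-2}<\infty$, and Lemma C.1 applies. Exactly $\lfloor\Omega(x)\rfloor$ of the $s_j$ are at most $x$. Therefore (a) gives
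$$\sum_j\frac1{s_j}=\int_0^\infty\frac{\lfloor\Omega(x)\rfloor}{x^2}\,dx=\infty .$$
Similarly, for $R>0$,
$$\sum_j\log\Big(1+\frac{R^2}{s_j^2}\Big)=\int_0^\infty\frac{2R^2\lfloor\Omega(x)\rfloor}{x(x^2+R^2)}\,dx\le\Big(\frac2a+\frac2{2-b}\Big)\Omega(R). \tag{14}$$
Here we used $\Omega(x)\le\Omega(R)(x/R)^a$ for $x\le R$, and $\Omega(x)\le\Omega(R)(x/R)^b$ for $x\ge R$.

Take a polynomially generated $h_j\asymp1/s_j$, and rescale it so that $h_j\le\delta/(\sqrt3s_j)$ for a small $\delta\in(0,1)$. We have $\Omega(\delta s)\le\delta^a\Omega(s)$. So for small enough $\delta$, (14) with $R=\delta s$ gives
$$\sum_jh_j^2\le\tfrac12,\qquad\prod_j(1+3s^2h_j^2)^2\le e^{\Omega(s)}\quad\text{for all }s>0 .$$
Append the two products in (6) to the state of the polynomial recursion. Theorem 3.2 and Lemma 4.1 then give a compact model with
$$\|\hat w_k-w^*\|^2\le41\exp\Big(\Omega(s(X))-\frac{\min\{1,\lambda_{\min}(S)\}}3\sum_{i<\lfloor k/T\rfloor}h_i\Big)\|w^*\|^2. \tag{15}$$
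Since $\sum_ih_i=\infty$, this proves (b).

**(b) implies (c) and (d), and each of these implies (e).** The outputs of a compact model are polynomial predictors. By dominated convergence, a universal sequence with overshoot $O(e^\Omega)$ has loss tending to zero under every law in $\mathcal D_\Omega$. All four implications follow.

**(e) implies (a).** Suppose the integral in (a) converges. Let $\rho$ be the probability density on $(0,\infty)$ proportional to $e^{-2\Omega}$. Since $K$ is bounded and $\int K\Omega<\infty$, we have $J:=\mathrm{KL}(K\|\rho)<\infty$.

Take $x_i=\sigma_i\theta_i$, where $\sigma_i\sim\rho$, $\theta_i$ is uniform on the unit sphere, and all these variables are independent. Then $X$ has full rank almost surely and $s(X)\le\max_i\sigma_i$. As $\int e^{\Omega}\rho<\infty$, this law belongs to $\mathcal D_\Omega$.

Conditioned on $\sigma_1,\dots,\sigma_n$, the loss of a polynomial predictor is a nonnegative polynomial in these variables. It is even in each variable and is at least $d/2$ at the origin. Applying (10) to one variable at a time shows that the loss is at least $\frac d2e^{-nJ}$. So (e) fails. ∎

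## D Proofs of Theorems 4.2 and 4.3

### D.1 Proof of Theorem 4.2

The bound (15) holds for any polynomially generated $h_j\asymp1/s_j$, after rescaling by a small rational number. We replace Lemma C.1 by explicit rational recursions.

Let $a_0=\frac12$ and $a_{j+1}=a_j(1-a_j)$. Then $1/a_{j+1}-1/a_j=1/(1-a_j)\in[1,2]$, so $a_j\asymp1/(j+1)$.

**Part (i).** Take $\Omega(s)=s/\log(e^2+s)$, for which $s_j\asymp(j+1)\log(j+2)$. Let $b_0=\frac12$ and $b_{j+1}=b_j(1-a_jb_j)$. Then $1/b_{j+1}-1/b_j\asymp a_j$, so $b_j\asymp1/\log(j+2)$. Use $h_j\propto a_jb_j$.

Since $s(X)\le\max_i\|x_i\|$ and $\Omega(s)=o(s)$, every law in the statement belongs to $\mathcal D_\Omega$. Now (15) and dominated convergence prove (i).

**Part (ii).** Take $\Omega(s)=s^\beta$ and $h_{j+1}=h_j(1-a_j/\beta)$. Since $\sum_ja_j^2<\infty$,
$$h_j\asymp\prod_{i<j}(1-a_i)^{1/\beta}=(a_j/a_0)^{1/\beta}\asymp(j+1)^{-1/\beta}=1/s_j.$$
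Hence (15) gives (7). Every nondegenerate Gaussian law lies in $\mathcal D_\Omega$ because $\beta<2$, so the loss tends to zero.

For (8), write $S=\Sigma^{1/2}S_0\Sigma^{1/2}$, where $S_0$ is the empirical covariance of standard Gaussian inputs. By [5, Theorem II.13], each of the events
$$\|S_0\|^{1/2}>1+\sqrt{d/n}+t,\qquad\lambda_{\min}(S_0)^{1/2}<1-\sqrt{d/n}-t$$
has probability at most $e^{-nt^2/2}$. As $n\ge2d$, this has two consequences.

- We have $\lambda_{\min}(S)\ge\lambda_{\min}(\Sigma)/100$ except with probability $e^{-n/100}$.
- The variable $Z=(\|S_0\|^{1/2}-2)_+$ satisfies $\mathbb E\,e^{nZ^2/8}\le2$.

Put $A=\lambda_{\max}(\Sigma)^{\beta/2}\le n$. Because $\beta<2$, we have $(2+Z)^\beta\le C+Z^2/16$. Hence
$$\mathbb E\,e^{2s(X)^\beta}\le e^{2CA}\,\mathbb E\,e^{nZ^2/8}\le2e^{2CA}.$$
Take expectations in (7), use $\mathbb E\|w^*\|^2=d$, and apply the Cauchy–Schwarz inequality to the two exponential factors. This gives (8). ∎

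### D.2 Proof of Theorem 4.3

Put $\bar L=L/d$ and $R=D^{1/\beta}\ge2$. Then $\bar L\le Be^D$ on $[-R,R]$. By Chebyshev's bound on the growth of a polynomial outside an interval,
$$\bar L(\sigma)\le Be^D(2\sigma/R)^D\qquad\text{for }\sigma\ge R.$$
Let $c_0=\int_1^2K>0$, an absolute constant. Applying (4) to $\bar L$ gives
$$-\log2\le c_0\log\max_{[1,2]}\bar L+\log B+C\int_0^R\frac{\sigma^\beta\,d\sigma}{1+\sigma^2}+CD\int_R^\infty\frac{\log(2e\sigma/R)}{\sigma^2}\,d\sigma .$$
The last two terms are $O(R^{\beta-1})$ and $O(D/R)$, and both are $O(D^{1-1/\beta})$. Rearranging proves the bound.

Finally, consider a one-layer model as in the statement, run on the inputs $\sigma X_0$. In (2), the example tokens contribute $\sigma^2$ times a linear function of $z_t$. The other tokens contribute a linear combination of their values, with coefficients that do not depend on $\sigma$. By induction $z_k$ has degree at most $2k$ in $\sigma$, so $L$ has degree at most $4k$. ∎
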